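# The Undecidability of Self-Directed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-directed learner sees a finite pool of instances and chooses the order in which it predicts their labels. Devulapalli and Hanneke (2024) characterized the optimal mistake-bound over all pools by a dimension, $SDdim$, and computed it for several geometric classes.

We prove that no general method for such computations exists. It is undecidable whether a multi-class concept class defined by polynomial inequalities in $\mathbb R^{19}$ has finite $SDdim$. This holds although every such class is PAC learnable, and every inequality $LD(H)\ge k$ for its Littlestone dimension is decidable. For binary classes defined by linear inequalities, no algorithm distinguishes $SDdim\le 2$ from $SDdim\ge k$, for any $k\ge3$. For binary classes defined by finite automata, none distinguishes $SDdim\le2$ from $SDdim=\infty$. Finally, no dimension with witnesses of bounded size characterizes self-directed learnability.

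## 1 Introduction

Suppose you are clearing a heap of pick-up sticks. You look for a stick with nothing on top of it, lift it, and look again. This plan fails when some sticks form a ring, each lying on the next. The ring may be very long, so that every handful of sticks looks harmless. Can you tell that a good order exists without examining the whole heap? If you know exactly which shapes the sticks have, can you tell whether a ring can ever form?

The same questions arise in *self-directed learning* (Goldman and Sloan, 1994; Ben-David et al., 1995). The learner receives a pool of instances and repeatedly picks one, predicts its label, and sees the truth. A good order can help a great deal: thresholds have infinite Littlestone dimension, yet cost one mistake on any pool. Devulapalli and Hanneke (2024) made the worst case over all pools the object of study. They wanted a counterpart of the Littlestone dimension that depends on the class alone and is easy to apply. Their dimension $SDdim$, the value of a two-player labelling game, equals the optimal mistake-bound. They evaluated it for thresholds, unions of intervals and rectangles, and bounded it from below for linear separators.

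All these examples are *semialgebraic*, meaning that they are defined by polynomial inequalities. The classical dimensions behave well on such classes. Every semialgebraic class is PAC learnable, and for each $k$, Tarski's algorithm decides whether its Littlestone dimension is at least $k$. Is there a comparable criterion for self-directed learning?

In this paper we show that there is not. Section 2 gives the definitions and discusses earlier work. Section 3 introduces classes whose mistake-bound detects a cycle of any length. Section 4 proves the main result.

**Theorem 1.** *No algorithm decides whether a given semialgebraic concept class $H$ has $SDdim(H)<\infty$. This remains true when the instance space lies in $\mathbb R^{19}$ and $SDdim(H)$ is promised to be either at most $75$ or infinite.*

Section 5 treats binary classes. Our contributions are as follows.

- We prove Theorem 1 by encoding Hilbert's tenth problem in the labelling game. The classes have infinitely many labels, or can be read as partial binary classes. The result also holds for randomized learners.
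- We obtain a semialgebraic class that, if ZFC is consistent, is learnable but cannot be proved learnable in ZFC (Corollary 12).
- For binary classes of VC dimension at most $2$, we show that $SDdim$ cannot be approximated when the class is given by linear inequalities. Its finiteness is undecidable when the class is given by a finite automaton (Theorem 13).
- We show that neither self-directed nor best-order learnability of binary classes is characterized by a first-order dimension, or by a dimension with witnesses of bounded size (Theorem 14).

## 2 Formal Setup

### 2.1 Basic Definitions

#### 2.1.1 Mistake-Bounds

A concept class $H$ is a set of functions from an instance space $\mathcal X$ to a label space $\mathcal Y$. It is *binary* if $\mathcal Y=\{0,1\}$. A *pool* is a finite set $S\subseteq\mathcal X$. The learner knows $H$ and $S$, but not the target $h\in H$. In each round it *queries* a new point $x\in S$: it predicts a label and then sees $h(x)$. It must query the whole pool.

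Let $M_{sd}(H,S)$ be the least worst-case number of mistakes of a deterministic learner, and let $M_{sd}(H)=\sup_S M_{sd}(H,S)$. The *best-order* bounds $M_{best}(H,S)$ and $M_{best}(H)$ are defined in the same way for learners that fix the order before seeing any label.

Devulapalli and Hanneke (2024, Theorem 1) prove that $SDdim(H)=M_{sd}(H)$, and this is all we need about $SDdim$. We call $H$ *learnable* if this number is finite. For binary classes,
$$VC(H)\le SDdim(H)\le M_{best}(H)\le LD(H),$$
where $LD$ is the dimension of Littlestone (1988).

#### 2.1.2 Describing a Concept Class

A class $\{h_a:a\in A\}$ is *semialgebraic* if its instances, parameters and labels are real vectors, and the sets $\mathcal X$, $A$ and $\{(a,x,h_a(x))\}$ are given by Boolean combinations of polynomial inequalities with integer coefficients. It is *semilinear* if these inequalities are linear. A binary class is *automatic* if $\mathcal X$ and $A$ are regular languages and a finite automaton, reading $a$ and $x$ in parallel, computes $h_a(x)$. Algorithms receive the formulas or automata as input.

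By a *root* of an integer polynomial we always mean a zero whose coordinates are positive integers. We use two classical theorems.

- **Tarski (1951).** An algorithm converts every first-order formula over $(\mathbb R,+,\cdot,<)$ into an equivalent quantifier-free formula. In particular, it decides every sentence.
- **Davis–Putnam–Robinson–Matiyasevich (Matiyasevich, 1970).** Every recursively enumerable set is Diophantine, effectively. Hence no algorithm decides whether a polynomial has a root. Nine unknowns suffice (Jones, 1982).

### 2.2 Relation to Previous Literature

Earlier undecidability results for learning are of two kinds. In the first, the class is given by an arbitrary program, and then even finiteness of the VC dimension is undecidable (Schaefer, 1999; Caro, 2021; Sterkenburg, 2022). In the second, learnability depends on set-theoretic properties of the continuum (Ben-David et al., 2019; Hanneke and Yang, 2023).

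Semialgebraic classes are much more restricted. The graphs of their concepts form a VC class (Goldberg and Jerrum, 1995), so they are PAC learnable (Natarajan, 1989). The statement $LD(H)\ge k$ involves a bounded number of instances, labels and parameters, so Tarski's algorithm decides it. We know of no earlier undecidability result for the learnability of semialgebraic classes.

Lechner and Ben-David (2023) define *finitary* characterizations of learnability and show that distribution learning has none. They call such a characterization *uniformly bounded* if its witnesses have bounded size, as those of $VC$ and $LD$ do. We use their definition in Theorem 14.

When an adversary orders the pool, binary classes have bounded mistakes exactly when $LD$ is finite. This holds for a fixed order (Ben-David et al., 1997) and for an adaptive one (Hanneke and Shaeiri, 2026). Among the four ways of choosing the order, the two controlled by the learner are therefore exactly those without a uniformly bounded characterization. Other recent work on self-directed learning concerns halfspaces (Diakonikolas et al., 2023), graphs (Sokolov et al., 2025) and one-sided feedback (Devale et al., 2026).

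We borrow three ideas. The classes of Section 3 generalize the recursive three-block class of Ben-David et al. (1995). Labels that disclose the target are a standard multi-class device, which Devulapalli and Hanneke (2024) use to separate $M_{best}$ from $M_{sd}$. The piecewise affine map in Section 5.1 is a simple variant of known constructions with undecidable periodic orbits (Blondel et al., 2002; Kari and Ollinger, 2008).

## 3 Successor Classes

Let $V$ be a set of letters, and let $s$ be a partial injective map from $V$ to $V$ without fixed points. A *cycle* of $s$ is a finite nonempty set of letters that $s$ permutes cyclically. We pad finite words over $V$ with infinitely many copies of a blank symbol outside $V$.

**Definition 2 (Successor class).** For words $a$ and $x$, put $h_a(x)=1$ if $a\ne x$ and $a_i=s(x_i)$ at the first position $i$ where they differ. Otherwise put $h_a(x)=0$. For a set $A$ of words, let $H_A=\{h_a:a\in A\}$.

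A cycle lets the adversary force a mistake at every position. Without one, two mistakes suffice for words of any length.

**Lemma 3.** *Let $C$ be a cycle of $s$ of length $L\ge3$, and let $A=S=C^n$. Then $M_{sd}(H_A,S)\ge n$. Every randomized learner makes at least $2n/(3L)$ expected mistakes on some target.*

*Proof.* The adversary maintains a prefix $w$ of the target, initially empty, such that no point extending $w$ has been queried. The labels of all other points are determined by $w$.

While $|w|<n$, the learner must eventually query a point beginning with $wv$ for some $v\in C$. Appending $s(v)$ to $w$ gives this point label $1$, and appending $s(s(v))$ gives it label $0$. Both letters differ from $v$, so both choices preserve the invariant. The adversary picks one that contradicts the prediction. This happens $n$ times.

For the second claim, draw the target uniformly from $C^n$. When a point extending $w$ is queried, expose further letters of the target until one differs from that point or none remain. Conditionally on the past, such a query is a mistake with probability at least $1/L$. It exposes at most $L/(L-1)\le3/2$ letters in expectation. All $n$ letters are eventually exposed, so the expected number of these queries is at least $2n/3$. ∎

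Given a pool $S$, a set of words $A$ and a prefix $w$, let $G_w$ be the following directed graph on letters. It has an arc $v\to s(v)$ whenever $wv$ is a prefix of a word of $S$ and $w\,s(v)$ is a prefix of a word of $A$.

**Lemma 4.** *If every $G_w$ is acyclic, then $M_{best}(H_A,S)\le2$.*

*Proof.* The arcs of $G_w$ form finitely many disjoint paths. Consider their endpoints together with all symbols that follow $w$ in $S$. Order this finite set so that the head of each arc comes immediately before its tail. Order $S$ lexicographically, using at each position the order attached to the common prefix.

Let $h_a$ be the target. The learner predicts $0$ until its first mistake, at a point $z$. Let $i$ be the first position where $z$ and $a$ differ. Then $a_i=s(z_i)$, and $a_i$ precedes $z_i$.

For a later point $x$, let $j=j(x)$ be the first position where $x$ differs from $z$. Then $x_j$ follows $z_j$, and the later points arrive in non-increasing order of $j$. Their labels are as follows.

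- If $j>i$, the label is $1$.
- If $j=i$, the label is $0$. Indeed $x_i\ne a_i$, and $s(x_i)\neq s(z_i)$ by injectivity.
- If $j<i$, the label is $1$ exactly when $s(x_j)=z_j$. In that case $x_j\to z_j$ is an arc, so $x_j$ comes immediately after $z_j$. Hence the positive points with this value of $j$ precede the negative ones.

The learner now predicts $1$ until its second mistake, at a point $x'$. Then $j(x')\le i$. Every remaining point with $j=j(x')$ has label $0$. Every remaining point with $j<j(x')$ has label $\mathbf 1[s(x_j)=z_j]$. The learner can evaluate both rules without knowing $i$, so it makes no third mistake. ∎

## 4 Main Results

Theorem 1 follows from the case $r=9$ of the next theorem.

**Theorem 5.** *From a polynomial $p\in\mathbb Z[z_1,\dots,z_r]$ one can compute a semialgebraic class $H_p$ on a subset of $\mathbb R^{r+10}$ with the following properties.*

1. *If $p$ has a root, then $SDdim(H_p)=\infty$. On some arbitrarily large pools $S$, even randomized learners make $\Omega(\log|S|)$ expected mistakes.*
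2. *If $p$ has no root, then $SDdim(H_p)\le75$.*

We want to embed a successor class, but a semialgebraic formula cannot read off the letters of arbitrarily long words. We therefore place the letters at the vertices of a closed polygon, replace each vertex by a small copy of the polygon, and repeat. The label will depend only on the difference between the parameter and the instance. Up to scale and a small error, this difference is a chord of the polygon.

The adversary could now close a cycle using the directions of the edges in any order and with any lengths. To prevent this we constrain sums of two and three consecutive edges. The ratio of consecutive lengths then stores a counter, and the counter can complete a lap only if $p$ has a root.

### 4.1 The Concept Class

Let $E=\mathbb R^9/\mathbb R(1,\dots,1)\cong\mathbb R^8$, with coordinates indexed by $\mathbb Z_9$ and norm $\|v\|=\max_d v_d-\min_d v_d$. The unit coordinate vectors give elements $u_0,\dots,u_8$ of norm $1$ and sum $0$. The *profile* of $v\ne0$ is
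$$\pi(v)_d=\frac{v_d-\min_e v_e}{\|v\|}\in[0,1].$$
Consider a nonzero nonnegative combination of at most eight of the $u_d$. Its norm is its largest coefficient, and its profile is its coefficient vector divided by that norm. The following estimate is proved in Appendix A.

**Lemma 6.** *If $w\ne0$ and $\|v-w\|\le\gamma\|w\|$ with $\gamma<1$, then $v\neq0$ and $|\pi(v)_d-\pi(w)_d|\le2\gamma$ for all $d$.*

Let $\Omega$ be the set of $\omega=(\theta,N,\varepsilon)\in\mathbb R^{r+2}$ such that
$$N\ge10,\qquad 0<\varepsilon\le N^{-4},\qquad 1\le\theta_j\le N-3\ \text{ for all } j,$$
and such that $|p(z)|<1$ for all real $z$ with $\max_j|z_j-\theta_j|\le2/N$. Given $\omega$, put
$$\eta=\varepsilon^3,\qquad\delta=\varepsilon^5,\qquad\tau(b,c)=N^4\left(\frac cb-1\right).$$
The number $\tau(b,c)$ is the counter value stored by consecutive lengths $b,c$. A pair $(t,t')$ of reals is *legal* if it has one of three types.

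- **Count:** $t>1/2$, $\ |t'-t-1|<\varepsilon$, $\ t'<N+1$, and $t'\notin[\theta_j+1/N,\ \theta_j+1-1/N]$ for every $j$.
- **Drop:** $t>N-1$ and $t'<-1/2$.
- **Restart:** $t<-1/2$ and $|t'-1|<\varepsilon$.

**Definition 7 (Admissible vector).** Let $v\neq0$ have profile $\pi$, and let $\operatorname{supp}v=\{d:\pi_d>\varepsilon\}$. We call $v$ *admissible* for $\omega$ if $\pi_d<\delta$ for all $d\notin\operatorname{supp}v$ and one of the following holds.

- (A1) $|\operatorname{supp}v|=1$. In this case $v$ is a *step*.
- (A2) $\operatorname{supp}v=\{d,d+1\}$ and $\pi_d,\pi_{d+1}>1-1/(10N)$.
- (A3) $\operatorname{supp}v=\{d,d+1,d+2\}$ and $\big(\tau(\pi_d,\pi_{d+1}),\,\tau(\pi_{d+1},\pi_{d+2})\big)$ is legal.
- (A4) $|\operatorname{supp}v|\ge4$.

The zero vector is also admissible, and is not a step.

These conditions are invariant under positive scaling. The nonzero admissible vectors form an open set on which the support is locally constant.

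Let $\mathcal X=\Omega\times E$ and $\mathcal Y=\{0,1\}\sqcup\mathcal X$. The class $H_p$ has one concept for each $(\omega,a)\in\mathcal X$:
$$h_{\omega,a}(\omega',x)=\begin{cases}1&\text{if }\omega'=\omega\text{ and }a-x\text{ is a step},\\ 0&\text{if }\omega'=\omega\text{ and }a-x\text{ is admissible but not a step},\\ (\omega,a)&\text{otherwise.}\end{cases}$$
Labels of the third kind are *revealing*. A learner that has seen one makes no further mistake.

### 4.2 Lower Bound

Let $N\ge10$ be a multiple of $3$, and let $L=9(N+1)$. Put $\ell_0=1$ and $\ell_t=(1+tN^{-4})\ell_{t-1}$ for $1\le t\le N$. Extend this sequence with period $N+1$, and define
$$y_0=0,\qquad y_{i+1}=y_i+\ell_i\,u_{i\bmod 9}.$$
The next lemma says that this polygon closes and that its long chords cannot be confused with short ones. Its proof is in Appendix A.

**Lemma 8.** *For every $i$ we have $y_{i+L}=y_i$. For $4\le k<L$, the vector $y_{i+k}-y_i$ is nonzero and its profile has at least four nonzero entries.*

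**Lemma 9.** *Suppose $p$ has a root. Then there is $L\ge3$ such that, for every $n$, some subclass of $H_p$ restricted to some pool is a copy of the class in Lemma 3.*

*Proof.* Let $\theta$ be a root. Choose a multiple $N$ of $3$ so large that $(\theta,N,\varepsilon)\in\Omega$ for all $0<\varepsilon\le N^{-4}$. This is possible by continuity of $p$. Form the polygon above. Then choose $\varepsilon\le N^{-4}$ smaller than every nonzero profile entry of its finitely many chords, and let $\omega=(\theta,N,\varepsilon)$.

We check that $y_{i+k}-y_i$ is admissible for $1\le k<L$, and is a step only for $k=1$.

- For $k=1$, (A1) holds. For $k\ge4$, Lemma 8 gives (A4).
- For $k=2$, all lengths lie in $[1,e^{1/N^2}]$. The ratio of any two exceeds $1-N^{-2}\ge1-1/(10N)$, which gives (A2).
- For $k=3$, the values $\tau(\ell_i,\ell_{i+1})$ run cyclically through $1,2,\dots,N$ and
$$\tau(\ell_N,\ell_0)\le\tau(\ell_1,\ell_0)=-\frac1{1+N^{-4}}<-\frac12 .$$
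Each $\theta_j$ is an integer, so no integer lies in an excluded interval. All consecutive pairs are therefore legal, which gives (A3).

For $\mu\in(0,1)$ and a word $c\in\mathbb Z_L^n$, put $\Phi(c)=\sum_{k=1}^n\mu^ky_{c_k}$. Let $D$ be the diameter of the polygon. If words $a,x$ first differ at position $k$, then
$$\Phi(a)-\Phi(x)=\mu^k\,(y_{a_k}-y_{x_k}+z),\qquad\|z\|\le\frac{D\mu}{1-\mu}.$$
By openness, for small enough $\mu$ this vector is nonzero and admissible, with the same support as $y_{a_k}-y_{x_k}$. Thus $\Phi$ is injective, and $h_{\omega,\Phi(a)}(\omega,\Phi(x))=h_a(x)$ for the map $s(v)=v+1$ on $\mathbb Z_L$. The identity also holds when $a=x$. ∎

### 4.3 Ordering the Pool

From now on suppose that $p$ has no root, and fix $\omega\in\Omega$. Then
$$\operatorname{dist}(\theta_j,\mathbb Z)>2/N\quad\text{for some } j.\tag{1}$$
Otherwise, rounding $\theta$ would give positive integers $z$ with $|p(z)|<1$, hence a root.

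Let $S\subseteq E$ be an arbitrary finite set. For distinct $x,x'\in S$, write $x\Rightarrow x'$ if both of the following hold.

- (a) Some step lies at distance at most $\eta\|x'-x\|$ from $x'-x$.
- (b) For every $y\in S$, some admissible vector lies at distance at most $\eta\|x'-x\|$ from $x'-y$.

**Lemma 10.** *The relation $\Rightarrow$ has no directed cycle.*

*Proof.* Suppose $x_0\Rightarrow x_1\Rightarrow\cdots$ is a shortest cycle, indexed periodically. Let $\lambda_i=\|x_{i+1}-x_i\|$. After shifting the indices and rescaling $S$, we may assume $\lambda_0=\max_i\lambda_i=1$.

By (a) and Lemma 6, there is a direction $d_i$ such that all other profile entries of $x_{i+1}-x_i$ are at most $\delta+2\eta\le3\eta$. Hence
$$\|x_{i+1}-x_i-\lambda_iu_{d_i}\|\le3\eta .\tag{2}$$
For $k\in\{2,3\}$, let $w_{i,k}=\sum_{j=i}^{i+k-1}\lambda_ju_{d_j}$, so that $\|w_{i,k}\|\ge\lambda_i$. Apply (b) to the arc $x_{i+k-1}\Rightarrow x_{i+k}$ with $y=x_i$. This gives an admissible $v_{i,k}$ with
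$$\|v_{i,k}-(x_{i+k}-x_i)\|\le\eta\lambda_{i+k-1}.\tag{3}$$
By (2) and (3), $\|v_{i,k}-w_{i,k}\|\le10\eta$. So whenever $\lambda_i\ge1/2$, Lemma 6 gives $v_{i,k}\ne0$ and
$$|\pi(v_{i,k})_d-\pi(w_{i,k})_d|\le40\eta<\varepsilon\quad\text{for all }d.\tag{4}$$
In particular, $\operatorname{supp}v_{i,k}\subseteq\{d_i,\dots,d_{i+k-1}\}$.

*Consecutive lengths are almost equal.* Let $\lambda_i\ge1/2$, and suppose that $v_{i,2}$ is a step. We claim that $\lambda_{i+1}\le\|x_{i+2}-x_i\|$.

If $d_i=d_{i+1}$, then (2) gives $\|x_{i+2}-x_i\|\ge\lambda_i+\lambda_{i+1}-6\eta\ge\lambda_{i+1}$. If $d_i\ne d_{i+1}$, then $\|w_{i,2}\|\le1$, and (4) puts $d_i$ in the support of $v_{i,2}$. So $d_{i+1}$ is not in the support, and
$$\lambda_{i+1}\le\pi(w_{i,2})_{d_{i+1}}\le\delta+40\eta<\tfrac12-6\eta\le\|x_{i+2}-x_i\| .$$

This proves the claim, and in particular $x_{i+2}\ne x_i$. Now (3) gives condition (a) for the pair $x_i,x_{i+2}$. Condition (b) is inherited from $x_{i+1}\Rightarrow x_{i+2}$, because the allowed distance has not decreased. Thus $x_i\Rightarrow x_{i+2}$, which shortens the cycle and is a contradiction.

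Therefore $v_{i,2}$ satisfies (A2). With (4), this yields
$$d_{i+1}=d_i\pm1,\qquad\frac{\min(\lambda_i,\lambda_{i+1})}{\max(\lambda_i,\lambda_{i+1})}\ge1-\frac1{10N}-40\eta\ge1-\frac1{8N}.\tag{5}$$
Let $J=\lfloor4N\rfloor$. By induction from $\lambda_0=1$, we get $\lambda_i\ge1-i/(8N)\ge1/2$ for $0\le i\le J$, and (4) and (5) hold throughout this range.

*The directions do not turn back.* Let $0\le i\le J-2$, and suppose $d_{i+2}=d_i$. The nonzero profile entries of $w_{i,3}$ are then $1$ and $\lambda_{i+1}/(\lambda_i+\lambda_{i+2})$. By (5), the latter lies in $[1/4,3/5]$. By (4), $v_{i,3}$ has support of size two and violates (A2). This is impossible, so there is a sign $\sigma$ with $d_i=d_0+\sigma i$ for $0\le i\le J$.

*The lengths run the counter.* Let $b_0,\dots,b_J$ list $\lambda_0,\dots,\lambda_J$, in reverse order if $\sigma=-1$. Put $t_k=\tau(b_k,b_{k+1})$.

For $0\le i\le J-2$, the vector $w_{i,3}$ has three nonzero profile entries, all in $[1/2,1]$. Hence $v_{i,3}$ satisfies (A3). Moving two numbers in $[1/2,1]$ by at most $40\eta$ changes their ratio by at most $320\eta$. Also, $320\eta N^4\le320\varepsilon^2\le\varepsilon$. Consequently, for $0\le k\le J-2$, the pair $(t_k,t_{k+1})$ is within $\varepsilon$ of a legal pair in each coordinate. Give the index $k$ the type of that legal pair.

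A count index satisfies
$$|t_{k+1}-t_k-1|\le3\varepsilon,\qquad t_k>\tfrac12-\varepsilon,\qquad t_{k+1}<N+1+\varepsilon .$$
Since $(N+1)(1-3\varepsilon)>N+\frac12+2\varepsilon$, some index below $N+1$ is not a count. If $k$ is a drop, then $t_{k+1}<0$, so $k+1$ is a restart. Hence some index $k<N+2$ is a restart, and for this index $|t_{k+1}-1|\le2\varepsilon$.

Take $j$ as in (1), and let $m=\lceil\theta_j\rceil$. Then $2\le m<N-2$ and
$$\theta_j+2/N<m<\theta_j+1-2/N .$$
We show by induction that $|t_{k+i}-i|\le3i\varepsilon$ for $1\le i\le m$. If this holds for some $i<m$, then $0.9<t_{k+i}<N-2$. So $k+i$ is neither a drop nor a restart. It is a count, and the bound for $i+1$ follows. All indices used are below $2N\le J-2$.

In particular, $k+m-1$ is a count. The second entry of its legal pair is within $(3m+1)\varepsilon<1/N$ of $m$. That entry therefore lies in $[\theta_j+1/N,\theta_j+1-1/N]$, which the definition of a count forbids. ∎

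### 4.4 Upper Bound

Lemma 10 tells the learner how to begin. One difficulty remains: the target may give some point a revealing label, but the learner does not know which point. Condition (b) lets it find such a point whenever it needs one.

**Lemma 11.** *If $p$ has no root, then $M_{sd}(H_p)\le75$.*

*Proof.* If two points of the pool have different values of $\omega$, one of them has a revealing label, and two mistakes suffice. So let the pool be $\{\omega\}\times S$. If the target has a different $\omega$, the first label is revealing. So let the target be $h_{\omega,a}$. The strategy below runs until a revealing label appears or the pool is exhausted.

*First phase.* By Lemma 10, we can order $S$ so that $x'$ precedes $x$ whenever $x\Rightarrow x'$. The learner predicts $0$ in this order until a point $x$ has label $1$. Let $U$ be the set of points not yet queried. No $x'\in U$ satisfies $x\Rightarrow x'$.

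The vector $a-x$ is a step. Let $\{d^*\}$ be its support and $\lambda^*$ its norm, both unknown to the learner. The point $\hat a=x+\lambda^*u_{d^*}$ satisfies $\|a-\hat a\|\le\delta\lambda^*$.

*A one-parameter approximation.* For $e\in\mathbb Z_9$, let
$$K_e=\{v\ne0:\ \pi(v)_f\le\varepsilon/2\text{ for all }f\ne e\}.$$
This set consists of the positive multiples of the vectors $u_e+\sum_{f\ne e}z_fu_f$ with $0\le z_f\le\varepsilon/2$, so it is convex. For $d\in\{0,\dots,8\}$, $\lambda>0$ and $x'\in U$, define
$$g_{d,\lambda}(x')=\mathbf 1\big[\,x+\lambda u_d-x'\in K_0\cup\dots\cup K_8\,\big].$$

Fix $d$ and $x'$. Each $K_e$ contributes an interval of values of $\lambda$. If $e\ne d$ contributes a nonempty interval, then coordinate $e$ of $x-x'$ is strictly the largest among the coordinates other than $d$. So at most two of the intervals are nonempty.

Order the pairs $(d,\lambda)$ lexicographically. Each $x'\in U$ is positive on a union of at most $18$ intervals of this order. The order therefore splits into finitely many intervals on which the function $g_{d,\lambda}$ does not change. List these functions in order as $g_1,\dots,g_M$. For each $x'\in U$, the sequence $g_1(x'),\dots,g_M(x')$ changes value at most $36$ times. Let $k^*$ index the interval containing $(d^*,\lambda^*)$.

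Call $x'\in U$ *near* if $\|a-x'\|\le\eta\|x'-x\|$. Call $y\in S$ a *guard* of $x'$ if no admissible vector lies at distance at most $\eta\|x'-x\|$ from $x'-y$. The learner does not know which points are near, but it does know their guards. We need two facts.

**(i)** *If $x'$ is not near and its label is not revealing, then its label is $g_{k^*}(x')$.*

Here $a\ne x'$, and
$$\lambda^*\le\|a-x'\|+\|x'-x\|\le(2/\eta)\|a-x'\|.$$
So $\|a-\hat a\|\le2\varepsilon^2\|a-x'\|$. By Lemma 6, the profiles of $a-x'$ and $\hat a-x'$ differ by at most $4\varepsilon^2$ in each entry. If $a-x'$ is a step, then $\hat a-x'$ lies in some $K_e$, because $\delta+4\varepsilon^2\le\varepsilon/2$. Otherwise two profile entries of $\hat a-x'$ exceed $\varepsilon-4\varepsilon^2>\varepsilon/2$, so it lies in no $K_e$.

**(ii)** *If $x'$ is near, then it has a guard, and all its guards have revealing labels.*

The step $a-x$ verifies condition (a) for the pair $x,x'$. Since $x\Rightarrow x'$ fails, condition (b) fails, so a guard exists. For any guard $y$, the vector $a-y$ is within $\eta\|x'-x\|$ of $x'-y$. It is therefore not admissible.

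*Second phase.* The learner sets $k=1$ and repeats the following.

1. For each unqueried $x'$, let $f(x')$ be the least $k'>k$ with $g_{k'}(x')\ne g_k(x')$, or $\infty$ if there is none.
2. Query a point $x'$ with the largest $f(x')$, predicting $g_k(x')$. If the prediction is correct, return to line 1.
3. If $x'$ has a guard, pick one, and query it unless it has already been queried.
4. If no revealing label has appeared, update $k$ to $f(x')$.

The invariant is $k\le k^*$. At an update, $x'$ is not near by (ii), so $g_{k^*}(x')\ne g_k(x')$ by (i). Hence $f(x')\le k^*$, which preserves the invariant.

By the choice of $x'$, each update moves $k$ past at least one change in the sequence of $x'$, and in that of every point still unqueried. There are therefore at most $36$ updates. Each mistake in line 2 leads to an update or to a revealing label, and causes at most one more mistake in line 3. Including the first phase, the total is at most $1+2\cdot37=75$. ∎

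*Proof of Theorem 5.* Every definition in Section 4.1 is a first-order formula over the reals that can be written down from $p$. Tarski's algorithm turns these formulas into a semialgebraic description of $H_p$. It also detects whether $\Omega$ is empty. In that case $p$ has no root, and we output a class with one concept instead. Part 1 follows from Lemmas 9 and 3, on pools of size $L^n$. Part 2 is Lemma 11. ∎

The lower bound uses only the labels $0$ and $1$. Theorems 1 and 5 therefore also hold for *partial* binary classes (Alon et al., 2021): leave each concept undefined where its label is revealing, and require the target to be defined on the pool.

**Corollary 12.** *The learnable semialgebraic classes are not recursively enumerable. Moreover, one can write down a semialgebraic class $H$ such that, if ZFC is consistent, then $SDdim(H)\le75$ but ZFC does not prove $SDdim(H)<\infty$.*

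*Proof.* The polynomials without roots are not recursively enumerable, which gives the first claim. For the second, take $p$ such that ZFC proves "$p$ has a root if and only if ZFC is inconsistent", and let $H=H_p$. By Theorem 5, a proof of $SDdim(H)<\infty$ would prove the consistency of ZFC. Gödel's second incompleteness theorem excludes this. ∎

In contrast, whenever a semialgebraic class has finite Littlestone dimension, running Tarski's algorithm for $k=1,2,\dots$ finds its exact value.

## 5 Binary Classes

### 5.1 Semilinear and Automatic Classes

**Theorem 13.** *The following hold even for binary classes promised to have $VC(H)\le2$.*

1. *For each $k\ge3$, no algorithm distinguishes semilinear classes with $M_{best}(H)\le2$ from those with $SDdim(H)\ge k$.*
2. *No algorithm distinguishes automatic classes with $M_{best}(H)\le2$ from those with $SDdim(H)=\infty$.*

*Proof.* Rewrite $p=0$ as an equality between two nonzero polynomials with nonnegative coefficients, and introduce a variable for each subterm. This gives a system of linear equations and product equations that is solvable in positive integers exactly when $p$ has a root. Add a variable $\theta_0$, the equation $\theta_0=1$, and the equation $\theta_i\theta_0=\theta_i$ for every variable. List the product equations as
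$$\theta_{\alpha(e)}\theta_{\beta(e)}=\theta_{\gamma(e)},\qquad e=0,\dots,q-1 .$$
Here $q\ge2$, and every variable occurs as some $\theta_{\alpha(e)}$.

Let $V$ consist of the tuples $(\theta,e,t,u)$ in which $\theta$ is a real solution of the linear equations with all entries at least $1$, the index $e$ lies in $\{0,\dots,q-1\}$, and $t,u\ge0$. Define
$$s(\theta,e,t,u)=\begin{cases}(\theta,\ e,\ t+1,\ u+\theta_{\beta(e)})&\text{if }t+1\le\theta_{\alpha(e)},\\ (\theta,\ (e+1)\bmod q,\ 0,\ 0)&\text{if }(t,u)=(\theta_{\alpha(e)},\theta_{\gamma(e)}),\end{cases}$$
and leave $s$ undefined elsewhere. This map is semilinear and has no fixed point. Each rule is injective, and their images have $t\ge1$ and $t=0$ respectively, so $s$ is injective.

A cycle must use the second rule. It therefore visits every $e$ and runs from $(0,0)$ to $(\theta_{\alpha(e)},\theta_{\gamma(e)})$ in increments of $(1,\theta_{\beta(e)})$. This is possible exactly when $\theta$ is an integer solution of the whole system. Thus $s$ has a cycle if and only if $p$ has a root.

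Every cycle has length at least $2q\ge4$. By Lemma 4, every pool of three words costs at most two mistakes, so the successor class has VC dimension at most $2$.

For part 1, take $\mathcal X=A=V^k$. The class $H_A$ is semilinear, and Lemmas 3 and 4 give the two cases.

For part 2, restrict $V$ to its integer points, which preserves all cycles. Write each letter as a sequence of binary columns, least significant first and without trailing zero columns, followed by a separator. Let $\mathcal X=A$ be the set of concatenations of such letters.

Semilinear relations on the natural numbers are recognized by finite automata (Büchi, 1960). So $\mathcal X$ is regular, and some automaton recognizes the graph of $s$. To test $h_a(x)=1$, a nondeterministic automaton reads a common prefix of whole letters. It then runs the automaton for $s$ on the next pair of letters, treating each track as zero from its separator onward. Hence $H_A$ is automatic, and Lemmas 3 and 4 apply again. ∎

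The constant $2$ is optimal. A binary class has $SDdim\le1$ exactly when it has $VC\le1$ (Goldman and Sloan, 1994; Devulapalli and Hanneke, 2024). This is a first-order condition, and it is decidable for both kinds of description.

Part 1 also rules out approximation. Suppose $D$ is an integer-valued parameter of semilinear binary classes with $D\le f(SDdim)$ and $SDdim\le f(D)$ for some increasing $f$. Testing $D\le f(2)$ separates the two cases for $k>\max\{2,f(f(2))\}$, so $D$ is not computable.

The ambient dimension in part 1 grows with $k$, and Theorem 1 needs revealing labels or partial concepts. Our results thus leave one case unsettled.

**Open Problem 1.** Is $SDdim(H)<\infty$ decidable for total binary semialgebraic classes?

### 5.2 Dimensions with Bounded Witnesses

We recall the definition of Lechner and Ben-David (2023). A *uniformly bounded finitary characterization* of learnability is a countable family of properties $\alpha_k$ of classes, together with integers $n_k$, such that:

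- a class is not learnable if and only if it satisfies every $\alpha_k$;
- every class satisfying $\alpha_k$ has a subclass of at most $n_k$ concepts, all of whose superclasses satisfy $\alpha_k$.

For example, $VC\ge k$ and $LD\ge k$ are witnessed by $2^k$ concepts. The inequality $SDdim\ge k$ also has a finite witness, but its definition gives no bound on the size of that witness. No other choice of dimension can supply such a bound.

**Theorem 14.** *For binary classes, the following hold for self-directed learnability, for randomized self-directed learnability, and for best-order learnability.*

1. *There is no uniformly bounded finitary characterization, even on a fixed countable instance space.*
2. *No set of first-order sentences, quantifying over instances and concepts and using the relation $h(x)=1$, is satisfied by exactly the non-learnable classes.*

*Proof.* Let $V$ be the disjoint union of one cycle $C_L$ of each length $L\ge3$, and let $\mathcal X$ be the set of finite words over $V$. Let $H^L$ be the successor class indexed by all finite words over $C_L$. By Lemma 3, $H^L$ is not learnable in any of the three senses. A class with $M_{best}\le2$ is learnable in all three.

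For part 1 we collect witnesses, as Lechner and Ben-David do. Given $(\alpha_k,n_k)$, choose distinct lengths $L_k>\max(n_k,2)$. The class $H^{L_k}$ satisfies $\alpha_k$, so it contains a witness $H_{A_k}$ with $|A_k|<L_k$. Put $A=\bigcup_kA_k$. Then $H_A$ satisfies every $\alpha_k$.

However, for any pool, a cycle in $G_w$ would be some $C_L$. It would require $L$ distinct words of $A$ containing letters of $C_L$, and there are fewer than $L$ such words. Lemma 4 gives $M_{best}(H_A)\le2$, a contradiction.

For part 2, suppose $W$ is such a set of sentences. Let $\psi_n$ say that every pool $S$ of at most $n$ points has $M_{best}(H,S)\le2$. This is first-order, because the mistake-bound depends only on which of the finitely many labellings of $S$ occur.

For $L>n$, the class $H^L$ satisfies $W$. It also satisfies $\psi_1,\dots,\psi_n$ by Lemma 4, since a cycle in $G_w$ would require $L$ distinct points of the pool. By the compactness theorem, some structure satisfies $W$, every $\psi_n$, and the sentence stating that distinct concepts differ on some instance. This structure is a concept class with $M_{best}\le2$ that satisfies $W$, a contradiction. ∎

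## Appendix A. Proofs of Lemma 6 and Lemma 8

### A.1 Lemma 6

*Proof.* We have $\|v\|\ge(1-\gamma)\|w\|>0$. Choose representatives so that $z=v-w$ has minimum coordinate $0$. Then each $z_d$ lies in $[0,\|z\|]$, and so does $\min v-\min w$.

Hence $\hat v_d=v_d-\min v$ and $\hat w_d=w_d-\min w$ differ by at most $\|z\|$. The norms of $v$ and $w$ also differ by at most $\|z\|$. In the identity
$$\pi(v)_d-\pi(w)_d=\frac{\hat v_d-\hat w_d}{\|w\|}+\pi(v)_d\,\frac{\|w\|-\|v\|}{\|w\|},$$
each term on the right therefore has absolute value at most $\gamma$. ∎

### A.2 Lemma 8

*Proof.* The numbers $9$ and $N+1$ are coprime. So any $L$ consecutive edges use each direction exactly once with each length, and their sum is a multiple of $u_0+\dots+u_8=0$.

For $4\le k\le8$, the chord is a positive combination of $k$ distinct directions. Its profile has exactly $k$ nonzero entries.

Now let $k=9q+c$ with $1\le q\le N$ and $0\le c\le8$. Then
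$$y_{i+k}-y_i=\sum_{b=0}^8T_b\,u_{i+b},\qquad T_b=\sum_{j=0}^{q_b-1}\ell_{i+b+9j},$$
where $q_b=q+1$ for $b<c$ and $q_b=q$ for $b\ge c$. We must show that at least four of the $T_b$ exceed their minimum.

The two intervals on which $q_b$ is constant contain $\lfloor c/2\rfloor+\lfloor(9-c)/2\rfloor=4$ disjoint pairs $\{b,b+1\}$. It suffices to show that, in each such pair, $T_b$ and $T_{b+1}$ are not both minimal.

If $q_b=q_{b+1}=N+1$, then $T_b$ is the sum of all $N+1$ lengths. The sum $T_8$ omits one of them, so $T_b>T_8$.

Otherwise $1\le q_b\le N$. By coprimality, $T_{b+1}-T_b$ is then the sum of a nonempty proper subset of the $N+1$ cyclic increments $\ell_{t+1}-\ell_t$. These increments sum to zero, one is negative, and all the others are positive. No nonempty proper subset of them sums to zero, so $T_b\ne T_{b+1}$. ∎
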